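# A short proof of the MISE expansion for the multivariate weighted log-normal kernel estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of Igarashi's expansion of the mean integrated squared error (MISE) of the multivariate weighted log-normal (LN) kernel density estimator, for proportional smoothing parameters tending to zero. One elementary inequality, comparing the kernel with a Cauchy density, controls the bias and the variance on the whole orthant. The density is assumed to be twice continuously differentiable on the open orthant and to satisfy Igarashi's integrability conditions on the leading terms. The moment, boundedness and Hölder conditions of the original theorem are not needed.

*Keywords:* nonparametric density estimation; asymmetric kernel; multivariate log-normal density; mean integrated squared error

*MSC:* 62G07; 62G20

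## 1. Introduction

The standard kernel density estimator (Rosenblatt (1956)) is biased near the boundary when the data are non-negative. One remedy is a kernel supported on the half-line, whose shape changes with the point of estimation. Chen (2000) used gamma kernels, and Jin and Kawczak (2003) used Birnbaum–Saunders and LN kernels. Igarashi and Kakizawa (2014) and Igarashi (2016a) modified several such kernels to repair their behavior at the origin. For multivariate data, Bouezmarni and Rombouts (2010) studied product kernels, and Igarashi (2016b) introduced a weighted LN kernel that allows correlation.

The main theorem of Igarashi (2016b) is an expansion of the MISE. (We work from that discussion paper, and have not consulted the journal version, Igarashi (2018).) Its proof integrates pointwise expansions over a slowly growing box. It then estimates the boundary and tail regions separately, using high moments of the density.

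For an ordinary convolution kernel there is a more direct route. The integral form of Taylor's formula and the continuity of translation give the limit of the scaled bias in $L^2$; see Tsybakov (2009, Proposition A.1) and Kabgani and Lotfian (2026, Theorem 4.3). Asymmetric kernels are not convolution kernels. Hoffmann and Jones (2015) treated them, in one dimension, as shifted variable-bandwidth kernels and integrated the resulting pointwise expansions. Geenens (2017) recovered a convolution structure by changing the estimator.

In this paper, we carry the classical $L^2$ argument over to Igarashi's estimator. Translation invariance is replaced by a uniform bound on the integral of the kernel over the point of estimation. A bound of this kind is the usual hypothesis of Schur's test, and its use with a density argument is standard (see, e.g., Folland (1999, Chapters 6 and 8)). Igarashi (2016b, Lemma A.4) bounded the tail part of such an integral. Our contribution is a bound over the whole orthant, together with representations of the bias and the variance to which it applies directly. Section 2 states the results, and Section 3 compares the two proofs.

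## 2. Multivariate weighted LN kernel estimator

Let $Q=(0,\infty)^d$, and let $f_j$ and $f_{jk}$ denote partial derivatives of $f$. We use the following assumptions.

- **A1.** $\mathbf X_1,\dots,\mathbf X_n$ are independent, with a common density $f$ on $[0,\infty)^d$.
- **A2.** $b_j=c_jb$, $j=1,\dots,d$, where the $c_j>0$ are fixed and $0<b=b(n)\to0$.
- **A3.** $f$ is of class $C^2$ on $Q$.
- **A4.** The functions $f_j^2$, $x_jx_kf_{jk}^2$ ($j,k=1,\dots,d$) and $f\prod_jx_j^{-1/2}$ are integrable on $Q$.

For the pointwise result only, we strengthen A3 as follows.

- **A3′.** $f$ is of class $C^2$ on $[0,\infty)^d$; $f$, $f_j$ and $f_{jk}$ are bounded; and the $f_{jk}$ are uniformly Hölder continuous with exponent $\eta\in(0,1]$.

Theorem 2 of Igarashi (2016b) assumes A1, A2, A3′, A4, $nb^d\to\infty$, and a further condition A5. The last requires uniform bounds on partial integrals of $f_j^2$ and on partial moments of $f$ of order $q+1$, where $q$ must exceed, among other quantities, $5d-2$ and $(1+2/\eta)d+4/\eta$.

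Fix $\boldsymbol\nu\in\mathbb R^d$ and $\rho\in(-1/(d-1),1)$. Let $R$ be the $d\times d$ matrix with unit diagonal and all other entries $\rho$, so that $|R|=(1-\rho)^{d-1}\{1+(d-1)\rho\}$. Let $\phi$ be the $N(\mathbf 0,R)$ density. For $\mathbf x\in[0,\infty)^d$ and $\mathbf b=(b_1,\dots,b_d)'$, put

$$
u_j=x_j+b_j,\qquad \tau_j=\{\log(1+b_j/u_j)\}^{1/2}.
$$

The weighted LN kernel, denoted by $K_{\boldsymbol\mu_{\mathbf x},\Sigma_{\mathbf x},\boldsymbol\nu}$ in Igarashi (2016b), is

$$
K_{\mathbf x}(\mathbf s)=\frac{\phi(\mathbf z)}{\prod_j\tau_js_j},\qquad z_j=\frac{\log(s_j/u_j)}{\tau_j}-\nu_j\tau_j,\qquad \mathbf s\in Q,
$$

and the estimator is

$$
\hat f(\mathbf x)=\frac1n\sum_{i=1}^nK_{\mathbf x}(\mathbf X_i). \tag{1}
$$

We first give the pointwise expansions, in a form that needs no case distinction. They are included for completeness and are not used for the MISE.

**Theorem 1** *Assume A1 and A3′. Put $a_j=b_j/u_j$, $r_j=(b_ju_j)^{1/2}$ and $m_j=u_j(1+a_j)^{\nu_j+1/2}-x_j$. Uniformly in $\mathbf x\in[0,\infty)^d$, $\mathbf b$ and $n$,*

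$$
Bias[\hat f(\mathbf x)]=\sum_jm_jf_j(\mathbf x)+\frac12\sum_{j,k}R_{jk}(b_jb_kx_jx_k)^{1/2}f_{jk}(\mathbf x)+O\Big(\sum_{j,k}a_jr_jr_k+\sum_jr_j^{2+\eta}\Big),
$$

$$
V[\hat f(\mathbf x)]=\frac{\exp(\frac\rho4\sum_{j\ne k}\tau_j\tau_k)}{n\,2^d\pi^{d/2}|R|^{1/2}}\Big\{\prod_j\frac{(1+a_j)^{1/4-\nu_j}}{\tau_ju_j}\Big\}\Big\{f(\mathbf x)+O\Big(\sum_jr_j\Big)\Big\}+O(n^{-1}).
$$

The cases tabulated in Theorem 1 of Igarashi (2016b) follow by substitution.

- If $x_j/b_j\to\infty$, then $m_j=(\nu_j+3/2)b_j+O(b_j^2/u_j)$, with no error when $\nu_j=\pm1/2$. The $j$th factor of the product is $(b_jx_j)^{-1/2}\{1+O(a_j)\}$, and $\tau_j\tau_k\le(a_ja_k)^{1/2}$.
- If $x_j/b_j\to\kappa_j<\infty$, then $m_j/b_j$, $u_j/b_j$, $a_j$ and $\tau_j$ tend to their values at $x_j=\kappa_jb_j$. Also $r_j=O(b_j)$, so the terms of the double sums in the bias with indices $j$ and $k$ are $O(b_jr_k)$.
- In all cases, $a_jr_j^2=b_j^2$ and $a_jr_jr_k\le b_j^2u_k/u_j+b_k^2u_j/u_k$.

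Next, we state the main theorem, on $MISE[\hat f]=\int_QE[\{\hat f(\mathbf x)-f(\mathbf x)\}^2]\,d\mathbf x$.

**Theorem 2** *Assume A1–A4, and let*

$$
\gamma(\mathbf x)=\sum_{j}\Big[c_j\Big\{\Big(\nu_j+\frac32\Big)f_j(\mathbf x)+\frac12x_jf_{jj}(\mathbf x)\Big\}+\frac\rho2\sum_{k:\,k\ne j}(c_jc_kx_jx_k)^{1/2}f_{jk}(\mathbf x)\Big],
$$

$$
\sigma^2(\mathbf x)=\frac{f(\mathbf x)\prod_j(c_jx_j)^{-1/2}}{2^d\pi^{d/2}|R|^{1/2}}.
$$

*Then, with $I_1=\int_Q\gamma^2$ and $I_2=\int_Q\sigma^2$, the estimator (1) satisfies*

$$
MISE[\hat f]=b^2I_1+n^{-1}b^{-d/2}I_2+o(b^2+n^{-1}b^{-d/2}). \tag{2}
$$

If $\gamma\not\equiv0$, differentiation shows that the sum of the two leading terms is smallest at

$$
b^*=\Big(\frac{dI_2}{4I_1}\Big)^{2/(d+4)}n^{-2/(d+4)},
$$

where it equals

$$
\frac{d+4}{d^{d/(d+4)}4^{4/(d+4)}}\,I_1^{d/(d+4)}I_2^{4/(d+4)}\,n^{-4/(d+4)}.
$$

## 3. Comparison with the earlier proof

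The proof in Igarashi (2016b) uses four lemmas, the pointwise theorem with all its remainder terms, and a box whose two exponents are tuned to $d$, $q$ and $\eta$. The other $3^d-1$ regions are then estimated in groups, once for the bias and once for the variance.

The present proof uses one inequality (Lemma A.1) and its routine consequence (Lemma A.2), which serves for the bias in $L^2$ and for the variance in $L^1$. It needs no partition of $Q$, no moment expansions of the kernel, and no pointwise remainder estimates.

It also covers more densities. For example, $\prod_j(1+x_j)^{-2}$ satisfies A3 and A4 but has no finite mean, so it violates A5. A product of gamma densities with shape parameters in $(3/2,2)$ satisfies A3 and A4 but has unbounded first derivatives, so it violates A3′.

## 4. Conclusion

We have proved the expansion (2) for every $d$, $\rho$ and $\boldsymbol\nu$ admitted in Igarashi (2016b), under A1–A4 alone. The estimator and the expansion are Igarashi's. The shorter proof, and the removal of A5 and of the boundedness and Hölder conditions, come from working with norms throughout.

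## Appendix. Proofs of Theorems 1 and 2

Let $\mathbf Z\sim N(\mathbf 0,R)$. For $t\in[0,1]$, define

$$
\xi_j=Z_j+\nu_j\tau_j,\qquad Y_j(t)=u_je^{t\tau_j\xi_j}.
$$

Then $\mathbf Y(0)=\mathbf x+\mathbf b$, and $\mathbf Y=\mathbf Y(1)$ has density $K_{\mathbf x}$. Hence

$$
E[\hat f(\mathbf x)]=E[f(\mathbf Y)],\qquad nV[\hat f(\mathbf x)]=S(\mathbf x)-\{E[\hat f(\mathbf x)]\}^2,
$$

where

$$
S(\mathbf x)=\int_QK_{\mathbf x}^2f=E\Big[\frac{\phi(\mathbf Z)f(\mathbf Y)}{\prod_j\tau_jY_j}\Big]. \tag{A.1}
$$

Since $y/2\le\log(1+y)\le y$ on $[0,1]$, we have

$$
0<\tau_j\le1,\qquad b_j/2\le u_j\tau_j^2\le b_j. \tag{A.2}
$$

We write $\|\cdot\|_p$ for the norm of $L^p(Q,d\mathbf x)$. The constants $C$ never depend on $\mathbf x$, $\mathbf Z$, $t$, $n$ or the smoothing parameters.

**Lemma A.1** *For each $A\ge0$ there is a constant $C$ such that, for all measurable $g\ge0$, all $\mathbf b$ and all $t\in[0,1]$,*

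$$
\int_QE\big[e^{A|\mathbf Z|}g(\mathbf Y(t))\big]\,d\mathbf x\le C\int_Qg.
$$

**Proof** The case $t=0$ is a translation, so let $t>0$. Put $\lambda_j=t\tau_j\le1$ and $v_j=z_j+\nu_j\tau_j$. As $\phi$ is Gaussian and $|v_j-z_j|\le|\nu_j|$, we have $e^{A|\mathbf z|}\phi(\mathbf z)\le C\prod_je^{-2|v_j|}$. Substituting $s_j=u_je^{\lambda_jv_j}$ gives

$$
E\big[e^{A|\mathbf Z|}g(\mathbf Y(t))\big]\le C\int_Qg(\mathbf s)\prod_j\frac{e^{-2|v_j|}}{\lambda_js_j}\,d\mathbf s.
$$

Consider one factor. Set $\delta=t(b_js_j)^{1/2}$, which is free of $\mathbf x$, and drop the index $j$. By (A.2), $\delta^2/2\le\lambda^2us\le\delta^2$. The power series of $\cosh$ gives $\cosh\lambda v-1\le\lambda^2(\cosh v-1)$. Therefore

$$
(u-s)^2=2us(\cosh\lambda v-1)\le2\delta^2(\cosh v-1)\le\delta^2(e^{|v|}-1),
$$

$$
\lambda s=(\lambda^2us)^{1/2}e^{\lambda v/2}\ge2^{-1/2}\delta e^{-|v|}.
$$

Together these give the Cauchy bound

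$$
\frac{e^{-2|v|}}{\lambda s}\le\frac{\sqrt2}{\delta e^{|v|}}\le\frac{\sqrt2\,\delta}{\delta^2+(u-s)^2}.
$$

The integral of the right side over $u\in\mathbb R$ is $\sqrt2\,\pi$. Tonelli's theorem completes the proof. $\square$

**Lemma A.2** *Assume A2. Let $t\in[0,1]$, $p\in\{1,2\}$ and $g\in L^p(Q)$. Let $M=M_b(\mathbf x,\mathbf Z)$ be measurable, with $|M|\le Ae^{A|\mathbf Z|}$ and $M\to M_0(\mathbf Z)$ pointwise as $b\to0$. Then*

$$
\big\|E[Mg(\mathbf Y(t))]\big\|_p\le C\|g\|_p,\qquad E[Mg(\mathbf Y(t))]\to E[M_0]\,g\quad\text{in }L^p(Q),
$$

*where $C$ depends only on $A$, $R$ and $\boldsymbol\nu$.*

**Proof** The bound follows from Jensen's inequality and Lemma A.1 applied to $|g|^p$. By this bound and density, it suffices to prove the convergence for continuous $g$ with compact support in $Q$.

For such $g$, the difference $D=Mg(\mathbf Y(t))-M_0g(\mathbf x)$ tends to zero pointwise, because $\mathbf Y(t)\to\mathbf x$. Also $|D|\le Ce^{A|\mathbf Z|}$. Since $x_j\le Y_j(t)e^{|\mathbf Z|+|\boldsymbol\nu|}$, we have $D=0$ unless $|\mathbf x|\le Ce^{|\mathbf Z|}$. As $E[e^{(pA+d)|\mathbf Z|}]<\infty$, dominated convergence gives $\int_QE|D|^p\,d\mathbf x\to0$. $\square$

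**Proof of Theorem 1** Let $\Delta_j=Y_j-x_j=b_j+u_j(e^{\tau_j\xi_j}-1)$. By (A.2), $|\Delta_j|\le Cr_je^{2|\mathbf Z|}$. The LN mean and covariance formulas give $E[\Delta_j]=m_j=O(b_j)$ and

$$
E[\Delta_j\Delta_k]=m_jm_k+E[Y_j]E[Y_k](e^{R_{jk}\tau_j\tau_k}-1)=R_{jk}(b_jb_kx_jx_k)^{1/2}+O((a_j+a_k)r_jr_k).
$$

Here we used $b_j=a_j^{1/2}r_j$, and the fact that $E[Y_j]/u_j$, $\tau_j/a_j^{1/2}$ and $(b_jx_j)^{1/2}/r_j$ are all $1+O(a_j)$. The bias formula follows by expanding $f(\mathbf x+\boldsymbol\Delta)$ to second order, with remainder $O(|\boldsymbol\Delta|^{2+\eta})$.

For the variance, insert $f(\mathbf Y)=f(\mathbf x)+O(e^{2|\mathbf Z|}\sum_jr_j)$ in (A.1). Since $\phi^2$ is $(4\pi)^{-d/2}|R|^{-1/2}$ times the $N(\mathbf 0,R/2)$ density,

$$
E\big[\phi(\mathbf Z)e^{-\sum_j\tau_j\xi_j}\big]=(4\pi)^{-d/2}|R|^{-1/2}\exp\Big(\frac14\boldsymbol\tau'R\boldsymbol\tau-\sum_j\nu_j\tau_j^2\Big),
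$$

which is bounded away from zero. The formula now follows from $e^{\tau_j^2}=1+a_j$ and $E[\hat f(\mathbf x)]\le\sup f$. $\square$

**Proof of Theorem 2** Put

$$
W_j(t)=\tau_j\{Y_j(t)/b\}^{1/2}=(u_j\tau_j^2/b)^{1/2}e^{t\tau_j\xi_j/2}.
$$

By (A.2), $W_j(t)$, $1/W_j(t)$ and $|\xi_j|$ are at most $Ce^{|\mathbf Z|}$. For fixed $\mathbf x\in Q$ and $\mathbf Z$, we have $W_j(t)\to c_j^{1/2}$ and $\xi_j\to Z_j$ as $b\to0$. Thus any fixed product of these quantities and $\phi(\mathbf Z)$ can serve as $M$ in Lemma A.2, with $A$ independent of $t$.

*Bias.* By A4, the functions

$$
g_{jk}(\mathbf x)=(x_jx_k)^{1/2}f_{jk}(\mathbf x)+1_{\{j=k\}}f_j(\mathbf x)
$$

belong to $L^2(Q)$. For $F(t)=f(\mathbf Y(t))$, the chain rule gives

$$
F'(t)=\sum_j\tau_j\xi_jY_j(t)f_j(\mathbf Y(t)),\qquad F''(t)=b\sum_{j,k}\xi_j\xi_kW_j(t)W_k(t)g_{jk}(\mathbf Y(t)).
$$

Take expectations in $F(1)=F(0)+F'(0)+\int_0^1(1-t)F''(t)\,dt$, and use $E[\xi_j]=\nu_j\tau_j$ and $F(0)=f(\mathbf x+\mathbf b)$. This gives

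$$
\begin{aligned}
b^{-1}Bias[\hat f(\mathbf x)]={}&\sum_jc_j\int_0^1f_j(\mathbf x+t\mathbf b)\,dt+\sum_j\nu_jW_j^2(0)f_j(\mathbf Y(0))\\
&+\sum_{j,k}\int_0^1(1-t)E\big[\xi_j\xi_kW_j(t)W_k(t)g_{jk}(\mathbf Y(t))\big]\,dt.
\end{aligned}
$$

Fubini's theorem applies for almost every $\mathbf x$, by the bound of Lemma A.2 applied to absolute values.

For each $t$, every term on the right converges in $L^2(Q)$, with norm bounded uniformly in $t$ and $b$. This is continuity of translation for the first sum, and Lemma A.2 for the other two. Minkowski's integral inequality and bounded convergence in $t$ therefore give

$$
b^{-1}Bias[\hat f]\to\sum_j(1+\nu_j)c_jf_j+\frac12\sum_{j,k}R_{jk}(c_jc_k)^{1/2}g_{jk}=\gamma\quad\text{in }L^2(Q). \tag{A.3}
$$

*Variance.* By A4, $g=f\prod_jx_j^{-1/2}$ belongs to $L^1(Q)$. Since $\tau_jY_j=W_j(1)(bY_j)^{1/2}$, (A.1) and Lemma A.2 give

$$
b^{d/2}S=E\Big[\frac{\phi(\mathbf Z)}{\prod_jW_j(1)}\,g(\mathbf Y)\Big]\to\frac{E[\phi(\mathbf Z)]}{\prod_jc_j^{1/2}}\,g=\sigma^2\quad\text{in }L^1(Q), \tag{A.4}
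$$

because $E[\phi(\mathbf Z)]=\int\phi^2=(4\pi)^{-d/2}|R|^{-1/2}$.

Finally, $\{E[\hat f]\}^2\le S$, so $E[\hat f]\in L^2(Q)$, and hence $f=E[\hat f]-Bias[\hat f]\in L^2(Q)$. By (A.3), $\|E[\hat f]\|_2\le\|f\|_2+O(b)$. Consequently,

$$
\begin{aligned}
MISE[\hat f]&=\|Bias[\hat f]\|_2^2+n^{-1}\|S\|_1-n^{-1}\|E[\hat f]\|_2^2\\
&=b^2\{I_1+o(1)\}+n^{-1}b^{-d/2}\{I_2+o(1)\}+O(n^{-1})
\end{aligned}
$$

by (A.3) and (A.4). Since $n^{-1}=o(n^{-1}b^{-d/2})$, this is (2). $\square$

## References

Bouezmarni, T. and Rombouts, J. V. K. (2010) "Nonparametric density estimation for multivariate bounded data", *Journal of Statistical Planning and Inference*, 140, 139–152.

Chen, S. X. (2000) "Probability density function estimation using gamma kernels", *Annals of the Institute of Statistical Mathematics*, 52, 471–480.

Folland, G. B. (1999) *Real Analysis: Modern Techniques and Their Applications*, 2nd ed., New York: Wiley.

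Geenens, G. (2017) "Mellin-Meijer-kernel density estimation on $\mathbb R^+$", arXiv:1707.04301.

Hoffmann, T. and Jones, N. S. (2015) "Unified treatment of the asymptotics of asymmetric kernel density estimators", arXiv:1512.03188.

Igarashi, G. (2016a) "Weighted log-normal kernel density estimation", *Communications in Statistics - Theory and Methods*, DOI:10.1080/03610926.2014.963623.

Igarashi, G. (2016b) "Multivariate density estimation using a multivariate weighted log-normal kernel", Discussion Paper No. 1340, Department of Policy and Planning Sciences, University of Tsukuba.

Igarashi, G. (2018) "Multivariate density estimation using a multivariate weighted log-normal kernel", *Sankhyā A*, 80, 247–266.

Igarashi, G. and Kakizawa, Y. (2014) "Re-formulation of inverse Gaussian, reciprocal inverse Gaussian, and Birnbaum–Saunders kernel estimators", *Statistics and Probability Letters*, 84, 235–246.

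Jin, X. and Kawczak, J. (2003) "Birnbaum–Saunders and lognormal kernel estimators for modelling durations in high frequency financial data", *Annals of Economics and Finance*, 4, 103–124.

Kabgani, A. and Lotfian, E. (2026) "Weak-curvature AMISE and plug-in bandwidth selection for kernel density estimation", arXiv:2605.20550.

Rosenblatt, M. (1956) "Remarks on some nonparametric estimates of a density function", *The Annals of Mathematical Statistics*, 27, 832–837.

Tsybakov, A. B. (2009) *Introduction to Nonparametric Estimation*, New York: Springer.
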